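# CONDITIONAL DISTRIBUTION ESTIMATION UNDER STRONG MIXING: FINITE VC DIMENSION IS NOT ENOUGH

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask whether a model for the conditional distribution function of a scalar response given a functional covariate, if uniformly estimable from independent data, remains so under strong mixing. It need not. We construct a model of Vapnik–Chervonenkis (VC) dimension at most 4 for which, when the law of the covariate is unknown, the minimax integrated squared risk has the trivial value 1/4 at every sample size. This holds even for reversible Markov chains with any prescribed geometric mixing rate. For separable models, uniform consistency is restored under every prescribed mixing rate in two cases. In the first, the Littlestone dimension is finite. In the second, the VC dimension is finite and the law of the covariate is known, and a semi-recursive estimator suffices. In both cases the risk is $O(\sqrt{\log n/n})$ under geometric mixing.

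2020 *Mathematics Subject Classification.* 62G05, 62G20, 60F15, 68Q32.

*Key words and phrases.* Conditional distribution function, functional data, strong mixing, semi-recursive estimator, VC dimension, Littlestone dimension.

## 1. INTRODUCTION

Much of functional statistics proceeds in two steps. An estimator is first studied for independent curves, and the result is then carried over to strongly mixing ($\alpha$-mixing) ones. For the conditional distribution function, the first step was taken by Ferraty, Laksaci and Vieu [9].

Recursive kernel methods go back to Wolverton and Wagner [21]. Amiri and Thiam [2] studied them for mixing functional data. Bouadjemi [6] proposed a semi-recursive estimator of the conditional distribution function under polynomial strong mixing. It is a ratio of running sums, whose terms are normalized by expectations computed from the law of the covariate. This raises two questions. Does fast strong mixing always preserve what can be estimated from independent data? Is knowledge of the law of the covariate only a convenience?

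For the more restrictive $\beta$-mixing condition, coupling with independent data transfers the theory of VC classes, with rates; see Yu [22], Arcones and Yu [4], and Karandikar and Vidyasagar [13]. Under $\alpha$-mixing, Andrews and Pollard [3] use bracketing numbers, and Modha and Masry [18] use discretized models; see also the recent preprint [23]. Gamarnik [10] treats Markov chains, with bounds that depend on the state space. Adams and Nobel [1] proved that a countable VC class obeys the uniform law of large numbers along each stationary ergodic process, but without a rate. The sequential theory of Rakhlin, Sridharan and Tewari [19] controls deviations from conditional means, which under $\alpha$-mixing need not be uniformly close to the true means.

We answer both questions in the negative.

- There is a model of VC dimension at most 4 in which, under geometric strong mixing and with an unknown covariate law, no estimator has smaller worst-case risk than a constant (Theorem 3.1). For each estimator, convergence is arbitrarily slow along suitable single processes.
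- Classes of finite Littlestone dimension, which are those that can be predicted recursively with boundedly many mistakes, satisfy a distribution-free maximal inequality under strong mixing (Theorem 3.6). No bracketing condition is needed.
- Models of finite Littlestone dimension are therefore uniformly estimable under any prescribed mixing rate. So are models of finite VC dimension when the law of the covariate is known (Theorem 3.10).

Section 2 gives the model and the estimators. Section 3 states the results and reduces them to lemmas, which are proved in the Appendix.

## 2. MODEL AND NOTATIONS

**Definition 2.1.** *The strong mixing coefficients of a strictly stationary sequence $(Z_i)$ are*
$$\alpha(k)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)| : A\in\sigma(Z_i,\,i\le0),\ B\in\sigma(Z_i,\,i\ge k)\}.$$

Let $Z_i=(X_i,Y_i)$ take values in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a semi-metric space. Let $\mu$ be the law of $X_1$, and let $F^x(y)=\mathbb P(Y_1\le y\mid X_1=x)$. We fix $y$, put $\zeta_i=\mathbb 1\{Y_i\le y\}$, and use the risk
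$$R_n(\widehat F)=E\int\big(\widehat F^x(y)-F^x(y)\big)^2\mu(dx).$$
The constant estimator $1/2$ always has risk at most $1/4$.

A *model* is a family $\mathcal M=\{F_\theta:\theta\in\Theta\}$ of conditional distribution functions. Write $m_\theta(x)=F_\theta^x(y)$. The model is *separable* if there is a countable $\Theta_0\subset\Theta$ such that every $m_\theta$ is a pointwise limit of a sequence $m_{\theta_j}$ with $\theta_j\in\Theta_0$. Its classes of level sets are
$$\mathcal C_u=\big\{\{x:m_\theta(x)>u\}:\theta\in\Theta\big\},\qquad 0<u<1.$$

**Definition 2.2.** *The VC dimension $\mathrm{VC}(\mathcal C)$ of a class of sets is the supremum of the sizes of the finite sets it shatters. The Littlestone dimension $\mathrm L(\mathcal C)$ is defined as follows. We have $\mathrm L(\mathcal C)\ge0$ if and only if $\mathcal C\neq\emptyset$. We have $\mathrm L(\mathcal C)\ge r+1$ if and only if, for some point $z$, both $\{C\in\mathcal C:z\in C\}$ and $\{C\in\mathcal C:z\notin C\}$ have dimension at least $r$. For a model,*
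$$\mathrm{VC}(\mathcal M)=\sup_u\mathrm{VC}(\mathcal C_u),\qquad \mathrm L(\mathcal M)=\sup_u\mathrm L(\mathcal C_u).$$

Thus $\mathrm L(\mathcal C)\ge r$ means that there is a complete binary tree of membership questions, of depth $r$, each branch of which is realized by a member of $\mathcal C$. One has $\mathrm{VC}\le\mathrm L$. Littlestone [14] showed that $\mathrm L(\mathcal C)$ is the optimal worst-case number of mistakes in predicting membership recursively.

We use two estimators. Both rest on the identity
$$m_\theta(x)^2-2\zeta m_\theta(x)=2\int_0^1(u-\zeta)\,\mathbb 1\{m_\theta(x)>u\}\,du. \tag{2.1}$$
Let $\Gamma(\theta)$ be the expectation of (2.1) at $(X_1,\zeta_1)$. Up to a constant not depending on $\theta$, it equals $\int(m_\theta(x)-F^x(y))^2\mu(dx)$. Let $\Gamma_n(\theta)$ be the corresponding sample mean. The *least squares estimator* $\widehat F_{LS}$ uses the first $\theta\in\Theta_0$ that minimizes $\Gamma_n$ over $\Theta_0$ within $1/n$.

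Now suppose that $\mu$ is known and $\mathrm{VC}(\mathcal M)\le D$. Fix an integer $J$, depending on $n$, and put $u_j=(j-\frac12)/J$. By Haussler's bound [12], each $\mathcal C_{u_j}$ has a $1/J$-cover $\mathcal N_j$ in $L^1(\mu)$ with at most $e(D+1)(2eJ)^D$ members. Let $C_{j,\theta}\in\mathcal N_j$ approximate $\{m_\theta>u_j\}$. For $C\in\bigcup_j\mathcal N_j$, keep the running sums
$$H_0(C)=0,\qquad H_i(C)=H_{i-1}(C)+\zeta_i\mathbb 1_C(X_i).$$
The *semi-recursive estimator* $\widehat F_{SR}$ is defined like $\widehat F_{LS}$, with $\Gamma_n$ replaced by
$$\widetilde\Gamma_n(\theta)=\frac2J\sum_{j=1}^J\Big(u_j\,\mu(C_{j,\theta})-\frac{H_n(C_{j,\theta})}{n}\Big).$$
As in [6], it involves only running sums and expectations under $\mu$.

If the true law belongs to a separable model, then
$$R_n(\widehat F_{LS})\le 2E\sup_{\Theta_0}|\Gamma_n-\Gamma|+\frac1n,\qquad R_n(\widehat F_{SR})\le 2E\sup_{\Theta_0}|\widetilde\Gamma_n-\Gamma|+\frac1n. \tag{2.2}$$

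The classical benchmark is as follows. If $\mathrm{VC}(\mathcal M)<\infty$, then (2.1), (2.2) and VC theory give $R_n(\widehat F_{LS})=O(n^{-1/2})$ for independent data, uniformly in $\mu$ and $\theta$. On a Polish space, blocking and coupling give $O(\sqrt{\log n/n})$ under geometric $\beta$-mixing.

## 3. THE MAIN RESULTS

### 3.1. A model that cannot be estimated uniformly

In the following model, the response depends on the value of the curve at one unknown point:
$$Y_i=X_i(\theta)+U_i. \tag{3.1}$$
The $U_i$ are independent, uniform on $[0,1]$, and independent of $(X_i)$. The function $F_\theta^x(y)$ is 1-Lipschitz in $y$, and in $x$ for the supremum norm. It therefore meets the regularity condition of [6].

**Theorem 3.1.** *There are a countable set of curves $\mathcal F\subset C[0,1]$ and a compact set $\Theta\subset[0,1]$ such that the model (3.1), at $y=1$, is separable and has VC dimension at most 4. Moreover, the following hold for every $\lambda\in(0,1)$ and every sequence of estimators $\widehat F$, possibly randomized, that are not given $\mu$.*

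*(i) For every $n$, $\sup R_n(\widehat F)\ge1/4$. The supremum is over the stationary reversible Markov chains $(X_i,Y_i)$ that follow the model and satisfy $\alpha(k)\le\lambda^k$ for all $k\ge1$.*

*(ii) For every positive sequence $\varepsilon_n\to0$, some stationary process following the model, with $\alpha(k)\le\lambda^k$ for all $k\ge1$, satisfies*
$$\limsup_{n\to\infty}R_n(\widehat F)/\varepsilon_n=\infty.$$

*Proof.* We use a random walk that mixes quickly, although its trajectory lies in a set from a class of small VC dimension. Each label is a parity of bits, one of which cannot be read from the trajectory or from the new covariate.

*The graphs.* For each $l\ge2$ choose a finite regular graph $G_l$ such that:

- its degree is at least $l^2$ and its girth exceeds $2l$;
- the transition operator of simple random walk has norm at most $1/l$ on centered functions;
- each ball of radius $2l$ contains at most a fraction $1/l$ of the vertices.

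Such graphs exist by [15]. For a prime $p\equiv1\pmod 4$ and all large primes $q\equiv1\pmod{4p}$, that paper gives a $(p+1)$-regular graph on $q(q^2-1)/2$ vertices. Its girth is at least $2\log_pq$, and all its adjacency eigenvalues but one have modulus at most $2\sqrt p$. Take $p\ge4l^2$, and then $q$ large.

An *$l$-path* is a simple path with $l$ vertices in $G_l$, identified with its vertex set. The girth condition gives:

(G) If two $l$-paths both contain $v$ and $v'$, they have the same subpath between $v$ and $v'$.

*The parameters and curves.* A *key* of level $l$ is a pair $s=(\Pi,z)$, where $\Pi$ is an $l$-path and $z$ is a vertex at distance at least $l$ from $\Pi$. Put $B_s=\Pi\cup\{z\}$.

A parameter is a sequence $\theta=(\theta_l)_{l\ge2}$, where $\theta_l$ assigns a bit $\theta_l(s)$ to each key of level $l$. We identify the parameter space homeomorphically with a Cantor set $\Theta\subset[0,1/2]$. For $v\in G_l$, define a code and a label by
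$$\xi_\theta(l,v)=\Big(l,\ v,\ (\theta_j)_{j<l},\ \big(\theta_l(s)\big)_{s:\,v\notin B_s}\Big),$$
$$\eta_\theta(l,v)=\sum_{\Pi:\,(\Pi,v)\text{ is a key}}\theta_l(\Pi,v)\pmod 2.$$
There are countably many codes. Put
$$C_\theta=\{\xi_\theta(l,v):\ l\ge2,\ v\in G_l,\ \eta_\theta(l,v)=1\}.$$

For each code $\xi$, the function $\theta\mapsto\mathbb 1_{C_\theta}(\xi)$ depends on finitely many bits, so it is continuous. Extend it to a continuous curve $x_\xi:[0,1]\to[0,1]$, choosing the values $x_\xi(1)$ all different. Let $\mathcal F$ be the set of these curves, and identify $\xi$ with $x_\xi$. Then $m_\theta=1-\mathbb 1_{C_\theta}$. Continuity in $\theta$ shows that the model is separable.

*The processes.* Let $w=(w_l)_{l\ge2}$ be a probability vector. Let $(N_i)$ be independent with law $w$, and let $(V_i^l)_i$ be a stationary simple random walk on $G_l$. Take all these sequences and $(U_i)$ independent. Define
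$$X_i=\xi_\theta\big(N_i,V_i^{N_i}\big),\qquad Y_i=X_i(\theta)+U_i. \tag{3.2}$$

We may assume that the estimator takes values in $[0,1]$. Let $r_{n,l}(\theta)$ be its mean squared error at the point $\xi_\theta(l,V')$, where $V'$ is uniform on $G_l$ and independent of everything else. Then
$$R_n(\widehat F)\ge w_l\,r_{n,l}(\theta).$$
The theorem follows from three lemmas.

**Lemma 3.2.** *The class $\{C_\theta:\theta\in\Theta\}$ has VC dimension at most 4.*

**Lemma 3.3.** *If $w_l=0$ for all $l<1/\lambda$, then the process (3.2) satisfies $\alpha(k)\le\lambda^k$. If $w$ is a point mass, the process is a reversible Markov chain.*

**Lemma 3.4.** *Let $\nu$ be the law under which the bits of $\theta$ are independent and fair. For $n\le l$,*
$$\int r_{n,l}\,d\nu\ge\frac14\Big(1-\frac2l-n\sum_{j>l}w_j\Big).$$

For (i), take $w_l=1$ and let $l\to\infty$.

For (ii), we use the usual Fatou argument for slow convergence, as in Devroye [8]. Choose $\max(2,1/\lambda)\le l_0<l_1<\cdots$ such that
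$$w_{l_j}:=\sqrt{\varepsilon_{l_j}}\le 2^{-j-1}/l_{j-1}\qquad(j\ge1), \tag{3.3}$$
and put the remaining mass on $l_0$. Then $l_j\sum_{i>j}w_{l_i}\to0$. Since $0\le r_{n,l}\le1$, Lemma 3.4 and the reverse Fatou lemma give a $\theta$ with $\limsup_j r_{l_j,l_j}(\theta)\ge1/4$. For this $\theta$,
$$R_{l_j}(\widehat F)/\varepsilon_{l_j}\ge r_{l_j,l_j}(\theta)/\sqrt{\varepsilon_{l_j}},$$
which is unbounded. □

The graphs alone show that the central limit theorem of [4] for VC classes does not extend to geometric $\alpha$-mixing. Write $P$ for the law of $Z_1$ and $P_n$ for the empirical law.

**Proposition 3.5.** *There is a countable class $\mathcal C$ of VC dimension at most 2 with the following property. For every $\lambda\in(0,1)$ and every positive sequence $\varepsilon_n\to0$, some stationary process with $\alpha(k)\le\lambda^k$ satisfies*
$$\limsup_{n\to\infty}\mathbb P\Big(\sup_{C\in\mathcal C}|P_n(C)-P(C)|>\varepsilon_n\Big)=1.$$

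### 3.2. A maximal inequality under strong mixing

For an interval of indices $I$ and a measurable set $A$, put
$$S_I(A)=\sum_{i\in I}\big(\mathbb 1_A(Z_i)-P(A)\big),\qquad S_m=S_{\{1,\dots,m\}}.$$
The largest deviation probability for a *single* set is
$$q_n(g)=\max_{m\le n}\ \sup_A\ \mathbb P\big(|S_m(A)|>g\big).$$

**Theorem 3.6.** *Let $(Z_i)$ be strictly stationary, with values in any measurable space. Let $\mathcal C$ be a countable class of measurable sets with $\mathrm L(\mathcal C)\le D$, where $D\ge1$. Put $b=2D^2+4D+3$. Then, for all integers $1\le g\le n$,*
$$\mathbb P\Big(\sup_{C\in\mathcal C}|S_n(C)|>2^{D+3}g\Big)\le c_D\Big\lceil\frac ng\Big\rceil^{b}\big(q_n(g)+\alpha(g)\big),$$
*where $c_D$ depends only on $D$.*

*Proof.* We show that a large deviation forces two separated parts of the sample to produce short lists of sets with a common member. Strong mixing makes this unlikely.

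By monotone convergence we may take $\mathcal C$ finite. Replacing $Z_i$ by its atom in the algebra generated by $\mathcal C$, we may take the sample space $\mathcal Z$ finite. This does not increase $\alpha$ or $q_n$.

Say that $A$ and $C$ *agree on* $T$ if $A\cap T=C\cap T$. For a family $\mathcal V$ of subsets of $\mathcal Z$, define
$$\partial_t\mathcal V=\{A\subset\mathcal Z:\ \text{for every }T\text{ with }|T|\le t,\ \text{some }C\in\mathcal V\setminus\{A\}\text{ agrees with }A\text{ on }T\}.$$
This operation is increasing in $\mathcal V$. Its $r$-th iterate is written $\partial_t^r$, and $\partial_t^0\mathcal V=\mathcal V$.

This is a finite version of the Cantor–Bendixson derivative. Extracting short lists from Littlestone classes is an idea from private learning [7, 11]. The argument for part (d) below follows the construction of good sets by Malliaris and Shelah [16].

**Lemma 3.7.** *Let $t\ge D+1$ and $\mathrm L(\mathcal V)\le D$.*

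*(a) If $A\in\partial_t^r\mathcal V$ and $|T|\le t$, some member of $\mathcal V$ agrees with $A$ on $T$. Consequently $\mathrm L(\partial_t^r\mathcal V)\le D$.*

*(b) $\partial_t^{D+1}\mathcal V=\emptyset$.*

*(c) For any families $\mathcal V_1,\dots,\mathcal V_J$, we have $\partial_{Jt}^r\big(\bigcup_j\mathcal V_j\big)\subset\bigcup_j\partial_t^r\mathcal V_j$.*

*(d) If $\partial_t\mathcal V=\emptyset$, then $|\mathcal V|<4(2t)^D$.*

Put $J=\lceil n/g\rceil$. Cut $\{1,\dots,n\}$ into $J$ consecutive blocks of length $g$, the last possibly shorter. A *segment* is a nonempty union of consecutive blocks. A *split* of a segment is the pair of segments $(I',I'')$ left when one interior block is removed. Put
$$\mathcal V(I,u)=\{C\in\mathcal C:S_I(C)>u\}.$$

**Lemma 3.8.** *Let $I$ be a segment and $u>0$.*

*(a) $\mathcal V(I,2u+2g)\subset\bigcup\big(\mathcal V(I',u)\cap\mathcal V(I'',u)\big)$, where the union is over the splits of $I$.*

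*(b) If $t\ge(16DJ)^2$ and $A\in\partial_t^r\mathcal V(I,u)$, then $S_I(A)>u-g$.*

**Lemma 3.9.** *Let $\mathcal L'$ and $\mathcal L''$ be random subsets of a finite set, each with at most $M$ elements. Suppose that they are determined by $(Z_i)_{i\le j}$ and by $(Z_i)_{i\ge j+g}$ respectively. Then*
$$\mathbb P(\mathcal L'\cap\mathcal L''\ne\emptyset)\le M\max_A\mathbb P(A\in\mathcal L'')+4M^2\alpha(g).$$

For $0\le r\le D+1$, set
$$h_r=(2^{D+3-r}-2)g,\qquad t_r=J^{D+1-r}(16DJ)^2.$$
Thus $h_r=2h_{r+1}+2g$, $h_{D+1}=2g$ and $t_r=Jt_{r+1}$. Put $M=4(2t_1)^D$. For $r\le D$, define the list
$$\mathcal L_r(I)=\partial_{t_{r+1}}^r\mathcal V(I,h_{r+1}).$$
It depends on the sample only through the observations in $I$.

Suppose that $S_n(C)>2^{D+3}g$ for some $C\in\mathcal C$. Let $r\le D+1$ be the largest integer such that $\partial_{t_r}^r\mathcal V(I,h_r)\neq\emptyset$ for some segment $I$. The value $r=0$ qualifies, and $r\le D$ by Lemma 3.7(b).

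By Lemmas 3.8(a) and 3.7(c), some split of this segment satisfies
$$\mathcal L_r(I')\cap\mathcal L_r(I'')\ne\emptyset. \tag{3.4}$$
By maximality of $r$, both $\partial_{t_{r+1}}\mathcal L_r(I')$ and $\partial_{t_{r+1}}\mathcal L_r(I'')$ are empty. By Lemma 3.7(a) and (d), both lists therefore have at most $M$ members.

There are at most $(D+1)J^3$ triples $(r,I',I'')$. Fix one, and replace each of its two lists by the empty list whenever it has more than $M$ members. By Lemma 3.8(b), $A\in\mathcal L_r(I'')$ implies $S_{I''}(A)>g$. For a fixed set $A$, this has probability at most $q_n(g)$. Applying Lemma 3.9 to (3.4) gives
$$\mathbb P\Big(\sup_{C\in\mathcal C}S_n(C)>2^{D+3}g\Big)\le(D+1)J^3\big(Mq_n(g)+4M^2\alpha(g)\big).$$
The class of complements has the same Littlestone dimension, which gives the other tail. Since $M=4(512D^2)^DJ^{D^2+2D}$, the theorem follows. □

### 3.3. Models that can be estimated uniformly

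We use the following assumptions, with $D\ge1$.

(H1) The sequence $(X_i,Y_i)$ is strictly stationary, and its conditional distribution function belongs to a separable model $\mathcal M$.

(H2) $\alpha(k)\le\bar\alpha_k$ for a given sequence $\bar\alpha_k\to0$.

(H3) $\mathrm L(\mathcal M)\le D$.

(H4) $\mathrm{VC}(\mathcal M)\le D$, and $\mu$ is known.

Put $\delta_n=n^{-1}\big(1+2\sum_{k\le n}\bar\alpha_k\big)$. Under (H2), $\delta_n\to0$.

**Theorem 3.10.** *Assume (H1) and (H2). Under (H3), let $\widehat F=\widehat F_{LS}$. Under (H4), let $\widehat F=\widehat F_{SR}$, with a suitable $J$ depending only on $n$, $D$ and $(\bar\alpha_k)$. In either case,*
$$R_n(\widehat F)\le c_D\,\delta_n^{1/(2D^2+4D+6)}.$$
*If $\bar\alpha_k=\lambda^k$ with $\lambda\in(0,1)$, then for $n\ge2$,*
$$R_n(\widehat F)\le c_{D,\lambda}\sqrt{\frac{\log n}{n}},$$
*with $J$ chosen accordingly. The constants depend only on their subscripts.*

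Under the polynomial mixing condition of [6], with any positive exponent, the first bound is a negative power of $n$.

In the model of Theorem 3.1 under geometric mixing, knowledge of $\mu$ lowers the minimax risk from $1/4$ to $O(\sqrt{\log n/n})$. Such knowledge can therefore decide whether uniform estimation is possible at all.

Condition (H3) is sufficient but not necessary. Half-lines have infinite Littlestone dimension, yet they obey a distribution-free uniform law under (H2), by bracketing. We do not claim a characterization of the estimable models.

## 4. APPENDIX

*Proof of Lemma 3.2.* Suppose that five codes are shattered. They all belong to some $C_\theta$, so they have the form $\xi_i=\xi_\theta(l_i,v_i)$ with $\eta_\theta(l_i,v_i)=1$.

If $l_i<l_j$ and $\xi_j\in C_{\theta'}$, then $\theta'$ and $\theta$ coincide at all levels below $l_j$. Hence $\xi_i\in C_{\theta'}$, which contradicts shattering. So all the $l_i$ equal some $l$, and the $v_i$ are distinct.

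Let $T$ be a nonempty proper subset of $\{1,\dots,5\}$, cut out by $C_{\theta'}$. Since $T$ is nonempty, $\theta'$ and $\theta$ coincide below level $l$. Since $T$ is proper, the set
$$\Delta=\{s:\theta'_l(s)\ne\theta_l(s)\}$$
is nonempty. For $i\in T$ we have $\xi_{\theta'}(l,v_i)=\xi_\theta(l,v_i)$, which means that
$$v_i\in B_s\qquad\text{for all }i\in T\text{ and all }s\in\Delta. \tag{4.1}$$

We claim that no three of the $v_i$ lie on one $l$-path. Otherwise, say $v_2$ lies between $v_1$ and $v_3$. Take $T=\{1,3\}$, and let $s=(\Pi,z)\in\Delta$. The vertices $v_1$ and $v_3$ are at distance less than $l$, so (4.1) forces both into $\Pi$. By (G), $v_2\in\Pi$, and in particular $v_2\ne z$. This holds for every $s\in\Delta$. Thus passing from $\theta$ to $\theta'$ changes neither the code nor the label of $v_2$. Hence $\xi_2\in C_{\theta'}$, a contradiction.

Call two vertices *near* if their distance is less than $l$. By (4.1), each triple of the $v_i$ lies in some $\Pi\cup\{z\}$. By the claim, it consists of $z$ and two vertices of $\Pi$. It therefore contains exactly one near pair. There are ten triples, and each pair belongs to three of them. The number of near pairs would be $10/3$, which is impossible. □

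*Proof of Lemma 3.3.* The sequence
$$W_i=\big(N_i,\ U_i,\ (V_i^l)_{l:\,w_l>0}\big)$$
is a stationary reversible Markov chain. Its transition operator $Q$ is the tensor product of the operators of its independent components. Finite products of their eigenfunctions form an orthonormal basis. Hence $Q$ has norm at most $\lambda$ on centered functions.

Let $A$ depend on times at most $0$, and $B$ on times at least $k$. Put $f(W_0)=\mathbb P(A\mid W_0)-\mathbb P(A)$ and $f'(W_k)=\mathbb P(B\mid W_k)-\mathbb P(B)$. By the Markov property,
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|=|\langle f,Q^kf'\rangle|\le\lambda^k.$$
Finally, $(X_i,Y_i)$ is a function of $W_i$, and this function is one-to-one when $w$ is a point mass. □

*Proof of Lemma 3.4.* Draw $\theta$ from $\nu$, independently of the other variables. Let $\mathcal E$ be the event that:

- $V_1^l,\dots,V_l^l$ form an $l$-path $\Pi$;
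- $V'$ is at distance at least $l$ from $\Pi$;
- $N_i\le l$ for all $i\le n$.

The walk backtracks during these steps with probability at most $l/l^2$. If it does not, the girth condition makes it a path. The vertices at distance less than $l$ from this path lie in a ball of radius $2l$. Hence
$$\mathbb P(\mathcal E)\ge1-\frac2l-n\sum_{j>l}w_j.$$

Condition on all variables other than $\theta$, including any randomization of the estimator. This determines whether $\mathcal E$ occurs. On $\mathcal E$, the pair $s=(\Pi,V')$ is a key. Condition further on all bits of $\theta$ except $\theta_l(s)$, which remains fair.

The observations with $N_i<l$ do not involve $\theta_l$. An observation with $N_i=l$ has its vertex in $\Pi$, because $i\le n\le l$. Its code omits $\theta_l(s)$, since $\Pi\subset B_s$. Its label does not involve this bit either, since $V'\notin\Pi$. The code $\xi_\theta(l,V')$ also omits the bit.

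The estimate at $\xi_\theta(l,V')$ is therefore fixed by the conditioning. The target $1-\eta_\theta(l,V')$ equals $0$ or $1$, each with conditional probability $1/2$. So on $\mathcal E$ the conditional mean squared error is at least $1/4$. □

*Proof of Proposition 3.5.* On the disjoint union of the graphs $G_l$, let $\mathcal C$ consist of all $l$-paths in $G_l$, for all $l$. By (G), a member containing the two outer points of a triple on such a path also contains the middle one. Hence $\mathrm{VC}(\mathcal C)\le2$.

We may assume $\varepsilon_n\ge1/n$. Take the weights (3.3) and put $Z_i=V_i^{N_i}$. The proof of Lemma 3.3 gives $\alpha(k)\le\lambda^k$.

Let $n=l_j$ and $j\to\infty$, so that $nw_n\to\infty$. With probability tending to one, $V_1^n,\dots,V_n^n$ form a path $\Pi$, and at least $nw_n/2$ indices $i\le n$ have $N_i=n$. Also $P(\Pi)\le w_n/n$, because $\Pi$ lies in a ball of radius $2n$. For large $j$ this gives
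$$P_n(\Pi)-P(\Pi)\ge\frac{w_n}2-\frac{w_n}n>w_n^2=\varepsilon_n.\qquad\square$$

*Proof of Lemma 3.7.* (a) The first assertion follows from the definition by induction on $r$. A branch in a tree of depth $D+1$ involves at most $D+1\le t$ points. If $\partial_t^r\mathcal V$ realized every branch of such a tree, so would $\mathcal V$.

(b) Let $\mathcal V|_{A,T}$ be the family of members of $\mathcal V$ that agree with $A$ on $T$. We prove by induction on $r\le t$ that
$$A\in\partial_t^r\mathcal V\ \text{ and }\ |T|\le t-r\quad\Longrightarrow\quad\mathrm L(\mathcal V|_{A,T})\ge r.$$
For $r=0$, the family contains $A$.

Let $A\in\partial_t^{r+1}\mathcal V$ and $|T|\le t-r-1$. Some $A'\in\partial_t^r\mathcal V$ agrees with $A$ on $T$ and differs from it at a point $z$. Some $A''\in\partial_t^r\mathcal V$ agrees with $A$ on $T\cup\{z\}$. By induction, $\mathcal V|_{A',T\cup\{z\}}$ and $\mathcal V|_{A'',T\cup\{z\}}$ both have dimension at least $r$. They are the two parts into which $z$ divides $\mathcal V|_{A,T}$. This completes the induction.

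Taking $r=D+1$ and $T=\emptyset$ proves (b).

(c) Suppose that $A\notin\partial_t\mathcal V_j$ for every $j$. Choose $T_j$, of size at most $t$, on which no member of $\mathcal V_j\setminus\{A\}$ agrees with $A$. The set $\bigcup_jT_j$ shows that $A\notin\partial_{Jt}(\bigcup_j\mathcal V_j)$. This is the case $r=1$. The general case follows by induction and monotonicity.

(d) Suppose that $|\mathcal V|\ge4(2t)^D$. Start from $\mathcal V$. Whenever some point divides the current family into two parts, each containing at least a fraction $1/(2t)$ of it, pass to a part of strictly smaller Littlestone dimension. Such a part exists by Definition 2.2.

This stops after at most $D$ steps, at a family $\mathcal V'$ with at least four members. At every point, the minority in $\mathcal V'$ is a fraction less than $1/(2t)$. Let $A$ be the set defined by majority vote.

On any $T$ with $|T|\le t$, more than half of $\mathcal V'$ agrees with $A$. At least one of these members differs from $A$. Thus $A\in\partial_t\mathcal V$. □

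*Proof of Lemma 3.8.* (a) Each block contributes at most $g$ to $S_I(C)$. Suppose that $S_I(C)>2u+2g$, and let $I'$ be the shortest initial segment of $I$ with $S_{I'}(C)>u$. Then $S_{I'}(C)\le u+g$. After the next block is removed, the remainder $I''$ satisfies $S_{I''}(C)>u$. In particular, $I''$ is nonempty.

(b) We use the $\epsilon$-net theorem [5] in the following form. For a class of VC dimension at most $D$ and any probability measure, there is a set of at most $\lceil(8D/\epsilon)\log_2(13/\epsilon)\rceil$ points that meets every member of measure greater than $\epsilon$.

Let $P_I$ be the empirical law on $I$. Apply the theorem to the class $\{A\triangle C:C\in\mathcal C\}$, the measure $(P+P_I)/2$, and $\epsilon=1/(2J)$. We obtain a net $T$ with $|T|\le(16DJ)^2\le t$.

By Lemma 3.7(a), some $C\in\mathcal V(I,u)$ agrees with $A$ on $T$. Then $A\triangle C$ misses $T$, so
$$|S_I(A)-S_I(C)|\le n\,(P+P_I)(A\triangle C)\le n/J\le g.\qquad\square$$

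*Proof of Lemma 3.9.* We use random signs, as in Rio [20, Chapter 1]. For any fixed signs $(e_A)$, the variables $\sum_{A\in\mathcal L'}e_A$ and $\sum_{A\in\mathcal L''}e_A$ are bounded by $M$. By Ibragimov's inequality for bounded variables, their covariance is at most $4M^2\alpha(g)$. Averaging over independent fair signs gives
$$\sum_A\mathrm{Cov}\big(\mathbb 1\{A\in\mathcal L'\},\mathbb 1\{A\in\mathcal L''\}\big)\le4M^2\alpha(g).$$
Therefore
$$\mathbb P(\mathcal L'\cap\mathcal L''\ne\emptyset)\le E|\mathcal L'\cap\mathcal L''|\le\sum_A\mathbb P(A\in\mathcal L')\,\mathbb P(A\in\mathcal L'')+4M^2\alpha(g).$$
It remains to note that $\sum_A\mathbb P(A\in\mathcal L')\le M$. □

*Proof of Theorem 3.10.* Fix $1\le g\le n$ and put $J=\lceil n/g\rceil$. We first show that in both cases
$$R_n(\widehat F)\le c_D\Big(\frac gn+J^b\big(q_n(g)+\alpha(g)\big)\Big). \tag{4.2}$$

Assume (H3). By (2.1),
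$$\sup_{\Theta_0}|\Gamma_n-\Gamma|\le\frac2n\int_0^1\Big(\sup_C|S_n(C\times\mathbb R)|+\sup_C|S_n(C\times(-\infty,y])|\Big)du,$$
where $C$ ranges over the sets $\{m_\theta>u\}$ with $\theta\in\Theta_0$. Both classes of product sets are countable and have Littlestone dimension at most $D$. Since $|S_n|\le n$, Theorem 3.6 and (2.2) give (4.2).

Assume (H4). Replacing the integral in (2.1) by the midpoint sum at the points $u_j$ amounts to rounding $m_\theta(x)$ to a nearest multiple of $1/J$. This changes its value by at most $1/J$. Replacing the level sets by the sets $C_{j,\theta}$ changes the expectation by at most $2/J$. Hence
$$\sup_{\Theta_0}|\widetilde\Gamma_n-\Gamma|\le\frac3J+\frac2n\max_{C\in\bigcup_j\mathcal N_j}|S_n(C\times(-\infty,y])|.$$
The maximum is over at most $c_DJ^{D+1}$ sets, and $1/J\le g/n$. A union bound and (2.2) give (4.2).

We now choose $g$. For every $A$ and every $m\le n$, we have $\mathrm{Var}\,S_m(A)\le n^2\delta_n$. Thus $q_n(g)\le J^2\delta_n$. Since $\alpha$ is nonincreasing,
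$$\alpha(g)\le g^{-1}\sum_{k\le g}\bar\alpha_k\le J\delta_n.$$
If $\delta_n>1$, the first bound of the theorem is trivial. Otherwise take $g=\lceil n\delta_n^{1/(b+3)}\rceil$. Then $g/n\le2\delta_n^{1/(b+3)}$ and $J\le2\delta_n^{-1/(b+3)}$, so (4.2) gives the first bound.

Finally, suppose that $\alpha(k)\le\lambda^k$. By Theorem 1 of Merlevède, Peligrad and Rio [17], there is $c_\lambda>0$ such that, for $m\ge4$ and every $A$,
$$\mathbb P(|S_m(A)|\ge g)\le\exp\Big(-\frac{c_\lambda g^2}{m+g\log m\,\log\log m}\Big).$$
Take $g=\lceil c'\sqrt{n\log n}\rceil$, with $c'$ large in terms of $D$ and $\lambda$. For all $n$ beyond a threshold depending only on $D$ and $\lambda$, we have $4\le g\le n$ and $q_n(g)+\alpha(g)\le n^{-b-1}$. Then (4.2) gives the second bound. Smaller values of $n$ are absorbed in the constant. □

## REFERENCES

[1] T.M. ADAMS, A.B. NOBEL: *Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling*, Ann. Probab., **38** (2010), 1345–1367.

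[2] A. AMIRI, B. THIAM: *Consistency of the recursive nonparametric regression estimation for dependent functional data*, arXiv:1304.5217 (2013).

[3] D.W.K. ANDREWS, D. POLLARD: *An introduction to functional central limit theorems for dependent stochastic processes*, Internat. Statist. Rev., **62** (1994), 119–132.

[4] M.A. ARCONES, B. YU: *Central limit theorems for empirical and U-processes of stationary mixing sequences*, J. Theoret. Probab., **7** (1994), 47–71.

[5] A. BLUMER, A. EHRENFEUCHT, D. HAUSSLER, M.K. WARMUTH: *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM, **36** (1989), 929–965.

[6] A. BOUADJEMI: *Semi recursive estimation of conditional cumulative distribution function for functional data under mixing condition*, Adv. Math. Sci. J., **12** (2023), 137–151.

[7] M. BUN, R. LIVNI, S. MORAN: *An equivalence between private classification and online prediction*, Proc. FOCS, 2020.

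[8] L. DEVROYE: *Any discrimination rule can have an arbitrarily bad probability of error for finite sample size*, IEEE Trans. Pattern Anal. Mach. Intell., **4** (1982), 154–157.

[9] F. FERRATY, A. LAKSACI, P. VIEU: *Estimating some characteristics of the conditional distribution in nonparametric functional models*, Stat. Inference Stoch. Process., **9** (2006), 47–76.

[10] D. GAMARNIK: *Extension of the PAC framework to finite and countable Markov chains*, IEEE Trans. Inform. Theory, **49** (2003), 338–345.

[11] B. GHAZI, N. GOLOWICH, R. KUMAR, P. MANURANGSI: *Sample-efficient proper PAC learning with approximate differential privacy*, Proc. STOC, 2021.

[12] D. HAUSSLER: *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A, **69** (1995), 217–232.

[13] R.L. KARANDIKAR, M. VIDYASAGAR: *Rates of uniform convergence of empirical means with mixing processes*, Statist. Probab. Lett., **58** (2002), 297–307.

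[14] N. LITTLESTONE: *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning, **2** (1988), 285–318.

[15] A. LUBOTZKY, R. PHILLIPS, P. SARNAK: *Ramanujan graphs*, Combinatorica, **8** (1988), 261–277.

[16] M. MALLIARIS, S. SHELAH: *Regularity lemmas for stable graphs*, Trans. Amer. Math. Soc., **366** (2014), 1551–1585.

[17] F. MERLEVÈDE, M. PELIGRAD, E. RIO: *Bernstein inequality and moderate deviations under strong mixing conditions*, High Dimensional Probability V, IMS Collections, **5** (2009), 273–292.

[18] D.S. MODHA, E. MASRY: *Minimum complexity regression estimation with weakly dependent observations*, IEEE Trans. Inform. Theory, **42** (1996), 2133–2145.

[19] A. RAKHLIN, K. SRIDHARAN, A. TEWARI: *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Related Fields, **161** (2015), 111–153.

[20] E. RIO: *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, 2017.

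[21] C.T. WOLVERTON, T.J. WAGNER: *Asymptotically optimal discriminant functions for pattern classification*, IEEE Trans. Inform. Theory, **15** (1969), 258–265.

[22] B. YU: *Rates of convergence for empirical processes of stationary mixing sequences*, Ann. Probab., **22** (1994), 94–116.

[23] *The empirical process of strongly mixing data*, preprint, arXiv:2612.26461 (2026).
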